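# Multigranular Image Segmentation in Polynomial Time: Risk Bounds and a Conditional Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an image of $N$ independent pixels made up of two regions, each carrying an unknown mixture of $L$ known densities, and ask how small a squared Hellinger risk can be reached in polynomial time. For regions separated by a Lipschitz horizon, Kolaczyk, Ju, and Gopal obtained the rate $(N^{-1}\log^3N)^{1/2}$, assuming $L=O(\log N)$ and bounded likelihood ratios. We construct a polynomial-time estimator that needs neither assumption, only the ability to evaluate and sample the components. Its risk is $O(L^{1/4}N^{-1/2}+L/N)$ for all regions, connected or not, that recursive dyadic partitions approximate as well as they approximate a horizon. Exhaustive search avoids the factor $L^{1/4}$. However, under a bipartite planted clique conjecture, we show that no polynomial-time estimator of the mixing weights avoids it, up to logarithms, for worst-case components and $L\asymp N^\alpha$ with $0<\alpha<2/3$. For horizons there is no such barrier. However thin the regions are, the same estimator has risk $O(N^{-1/2}+L/N)$, which is the minimax order for worst-case components when $2\le L\le N$.

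**Index Terms** - Computational barrier; horizon model; Lewis weights; mixture models; recursive dyadic partition.

## 1 Introduction

To segment an image is to answer two linked questions: where the regions are, and what they contain. In land cover mapping, the content of a region is seldom a single pure class. A forest, for example, interleaves several kinds of trees, and its pixels are naturally described by a mixture of class-specific densities. Locating such a region is easy once its mixture is known, and estimating the mixture is easy once the region is known. The difficulty is to do both at once, particularly when the classes are numerous.

The *mixlet* method of Kolaczyk, Ju, and Gopal (2005) fits a separate mixture on each cell of a recursive dyadic partition. This makes the optimization fast, but it charges every small cell along a boundary for a full vector of weights. Sharing the weights across a region removes that charge, and also removes the additive structure on which the algorithm depends.

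In this paper we determine how much of the benefit of sharing is available in polynomial time, for images with two regions. The answer depends on geometry. For a horizon, all of it is available. For general regions of the same dyadic complexity, our estimator pays the fourth root of the number of classes. Conditionally on a planted clique conjecture, that exponent cannot be lowered.

The paper is arranged as follows. Section 2 describes the problem and earlier work. Section 3 defines the image classes and the estimator, and states the risk bounds. Section 4 gives the statistical and computational lower bounds, and Section 5 contains some discussion. Proofs are collected in the appendix.

## 2 Background

### 2.1 Spatial Complexity and the Number of Classes

Divide $[0,1]^2$ into $N=n^2$ pixels $I_i$, where $n\ge8$ is a power of two. Let $g_1,\ldots,g_L$ be known densities with respect to a common measure. A measurable region $G$ carries a mixture $q$ of these densities, and its complement $\bar G$ carries a mixture $p$. Writing $|\cdot|$ for area, we observe independent measurements

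$$x_i\sim f_i=\theta_i\,q+(1-\theta_i)\,p,\qquad \theta_i=N\,|G\cap I_i| . \tag{1}$$

We call $\theta_i$ the *coverage* of the pixel. With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the *contrast* is $\Delta=H(p,q)\le\sqrt2$, and

$$Risk(f,\hat f)=\frac1N\,E\sum_iH^2(f_i,\hat f_i). \tag{2}$$

The sum dominates the squared Hellinger distance between the joint laws, so our upper bounds cover that loss as well.

The pure classes are the leaves of a user-specified categorical tree. For each region, take the finest category whose leaves include all the components of its mixture. Let $\ell=\ell(f)\le L$ be the number of leaves lying under at least one of these two categories.

Theorem 1 of Kolaczyk, Ju, and Gopal (2005) assumes that $G$ lies under a Lipschitz graph, that $L=O(\log N)$, and that the ratios $g_c/g_{c'}$ are bounded. It bounds the risk of the mixlet estimator by

$$\ell\times O\big((N^{-1}\log N)^{1/2}\big),\quad\text{and uniformly by}\quad O\big((N^{-1}\log^3N)^{1/2}\big). \tag{3}$$

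A heuristic example indicates what to expect when $L$ is large. Let $G$ consist of $(N/t)^{1/2}$ scattered squares of $t$ pixels each. Its perimeter is bounded, and overlooking it costs its area, $(t/N)^{1/2}$. Learning a mixture from one square takes $t\approx L$, which suggests the rate $(L/N)^{1/2}$. Noticing only that a square differs from the background takes $t\approx L^{1/2}$, after which the squares can be pooled. This suggests the rate $L^{1/4}N^{-1/2}$.

The region under a horizon may also consist of many small bumps. These are all attached to one edge of the image, however, so they can be pooled, in diluted form, before they have been located.

### 2.2 Related Literature

The horizon model comes from Korostelev and Tsybakov (1993) and Donoho (1999). Later work on boundary recovery includes Li and Ghosal (2017), for regular parametric families, and Kim and Ohn (2026), for scalar intensities. Those papers do not treat a growing number of components.

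Mixlets were developed further by Antoniadis, Bigot, and von Sachs (2009) and Girard (2010). The closest general risk theory is that of Cohen and Le Pennec (2011), whose oracle inequalities cover Gaussian mixtures with piecewise constant weights. Each of their $m$ cells still has its own weights. Bounds of this kind therefore balance $1/m$ against at least $mL/N$, and stop at $(L/N)^{1/2}$.

For a single i.i.d. sample, Dalalyan and Sebbar (2018) analyzed maximum likelihood under boundedness conditions. Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy (2026) obtained the rate $L/N$ for arbitrary components, through a sharp local entropy bound. Together with the testing theory of Birgé (2006), this points to the rate $N^{-1/2}+L/N$ for model (1), by a search over exponentially many candidates. We use that rate only as a benchmark. Our contribution concerns what can be achieved without the search.

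Several of our tools are borrowed. Tree pruning is used as in Donoho (1997) and Scott and Nowak (2006). Our selection rule follows Baraud and Birgé (2018), with a statistic studied by Suresh (2021). Lemma 1 is a stability argument in the spirit of Koren and Levy (2015).

The sample size $L^{1/2}$ is familiar from tests for discrete distributions (Paninski 2008; Daskalakis, Kamath, and Wright 2018). So is reweighting by an independent sample (Diakonikolas and Kane 2016). To carry these ideas over to arbitrary components, we use the change of density of Lewis (1978), computed by a version of the iteration of Cohen and Peng (2015).

Our lower bound follows the line of reductions begun for sparse principal components by Berthet and Rigollet (2013). It uses a hypothesis of Brennan and Bresler (2020) and the cloning of Bernoulli entries, as in Brennan, Bresler, and Huleihel (2019).

## 3 Estimating Regions and Mixtures in Polynomial Time

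### 3.1 Image Classes

A recursive dyadic partition (RDP) is obtained from the unit square by repeatedly splitting a square into four. A *dyadic set* $\Gamma$ is a union of cells of an RDP. We write $m(\Gamma)$ for the least number of cells in such an RDP.

**Definition 1.** *For $B\ge1$, the class $\mathcal F(B)$ consists of the models (1) such that, for every integer $m\ge1$, some dyadic set $\Gamma$ satisfies*

$$m(\Gamma)\le m\qquad\text{and}\qquad|G\triangle\Gamma|\le B^2/m. \tag{4}$$

*For $A>0$, the horizon class $\mathcal H(A)$ consists of the models (1) with $G=\{(t_1,t_2):t_2\le h(t_1)\}$, where $h:[0,1]\to[0,1]$ is $A$-Lipschitz.*

Property (4) is the geometric fact behind (3). Suppose that $\partial G$ meets $O(2^j)$ dyadic squares of side $2^{-j}$, for every $j$. Splitting those squares down to depth $j$ uses $O(2^j)$ cells and leaves an error of $O(2^{-j})$. Hence $\mathcal H(A)\subset\mathcal F(B)$ for some $B=B(A)$. The classes $\mathcal F(B)$ also accommodate regions with holes, narrow winding strips and many separate patches.

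### 3.2 Constructing and Selecting a Model

Group the pixels into $4\times4$ blocks, called *sites*. These form a $\nu\times\nu$ grid, with $\nu=n/4$ and $N_0=\nu^2$ sites in all. *Fold* $k$ consists of the $k$-th pixel of each site $v$, with measurement $x_v^k$, density $f_v^k$ and coverage $\theta_v^k$. We use eight folds. For a set $U$ of sites, $\#U$ is its cardinality and $\theta_U^k$ is its average coverage in fold $k$.

Let $\mathcal S$ be the collection of sets of leaves lying under a pair of categories, so that $\#\mathcal S\le4L^2$. We need three operations.

First, for $S\in\mathcal S$, a *fit* to data $y_1,\ldots,y_m$ is a mixture $\hat s$ of $\{g_c:c\in S\}$, chosen by a fixed rule, such that

$$\sum_{j=1}^m g_c(y_j)/\hat s(y_j)\le m+1/m\qquad\text{for all }c\in S. \tag{5}$$

This is the first-order condition for maximum likelihood, with a small tolerance. If there are no data, or if every such mixture has likelihood zero, we use equal weights.

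Second, given numbers $Y_R$ on the squares of a regular dyadic grid, $\mathrm{Tree}(Y)$ is a union $\Gamma$ of grid squares that maximizes $\sum_{R\subset\Gamma}Y_R-2m(\Gamma)$. It is found by bottom-up pruning.

Third, for densities $s_1,s_2$ we put $\zeta_{s_1,s_2}=(s_1-s_2)/(s_1+s_2)$. Throughout, $0/0=0$.

Steps 1–3 below are run for every $S\in\mathcal S$ and all $\eta,\lambda\in\{1/2,1/4,\ldots,1/N\}$. Within them, $\ell=\#S$, $\mathbf g=(g_c)_{c\in S}$ and $\bar g=\ell^{-1}\sum_{c\in S}g_c$.

**Step 1: features.** Let $\hat s$ be the fit to fold 1, and put $s_0=\hat s+\eta\bar g$. For $j=0,\ldots,j^*=\lceil\log_2(4\ell/\eta)\rceil$, let $M_j$ be $2\eta I$ plus a Monte Carlo estimate of $\int\mathbf g\mathbf g^T/s_j$, and set

$$s_{j+1}=\max\Big\{s_0,\ \big((\eta/\ell)\,\mathbf g^TM_j^{-1}\mathbf g\big)^{1/2}\Big\}. \tag{6}$$

Use enough fresh draws from $\bar g$ that, with probability at least $1-1/N$, all these estimates are accurate to $\eta$ in operator norm. Put $s=s_{j^*}$, $M=M_{j^*}$, $\phi=M^{-1/2}\mathbf g/s$ and $\kappa(x,y)=\phi(x)\cdot\phi(y)$. For disjoint sets $T,T'$ of $t$ sites each, define

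$$Z_k(x)=\hat\delta_k\cdot\phi(x),\qquad \hat\delta_k=\frac1t\sum_{v\in T}\phi(x_v^k)-\frac1t\sum_{v\in T'}\phi(x_v^k). \tag{7}$$

**Step 2: seed pairs.** Form the following pairs $(U,U')$ of sets of sites.

*(i) Squares.* Take any regular dyadic grid no finer than the sites, and any two of its squares $T,T'$. Let $\tau=Z_3$. For each square $R$, put $Y_R=1$ if the fold-4 average of $\tau$ on $R$ exceeds its fold-2 average on $T\cup T'$, and $Y_R=-1$ otherwise. Let $U=\mathrm{Tree}(Y)$, and let $U'$ be its complement.

*(ii) Halves.* Let $U$ and $U'$ be the lower and upper halves of the image.

*(iii) Strips.* Take powers of two $w\le\nu/2$ and $k_0\le N_0/2$. Let $T$ and $T'$ be the bottom and top $w$ rows of sites, and put

$$Q(x)=\frac1{t^2}\sum_{v\in T\cup T'}\kappa(x,x_v^2)^2,\qquad\omega=\frac1{1+|Z_2|+Q},\qquad\tau=\omega Z_3 .$$

For $y=w,2w,\ldots,\nu/2$, cut the band of rows $y+1,\ldots,2y$ into $y\times y$ cells. Rank all these cells by decreasing fold-4 average of $\tau$. Let $U$ be the shortest initial segment of the ranking that contains at least $k_0$ sites, and let $U'$ be the upper half of the image.

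Repeat (ii) and (iii) with the image turned upside down.

**Step 3: candidates.** For each pair, let $\hat s_1,\hat s_2$ be the fold-5 fits on $U,U'$. Let $\hat\Gamma=\mathrm{Tree}(Y)$ on the grid of sites, where $Y_v=\lambda\zeta_{\hat s_1,\hat s_2}(x_v^6)$. For any set $\Gamma$ of sites, let $\hat f_\Gamma$ be the model that assigns to $\Gamma$ and to its complement their respective fold-7 fits. The candidates are the models $\hat f_{\hat\Gamma}$, together with $\hat f_\emptyset$.

**Step 4: selection.** For candidates $f',f''$, let $\Psi(f'',f')=\sum_v\zeta_{f''_v,f'_v}(x_v^8)$. The estimator $\hat f$ is a candidate $f'$ that minimizes $\max_{f''}\Psi(f'',f')$.

The output is an RDP whose cells share two weight vectors. The procedure uses no knowledge of $A$, $B$, $\Delta$ or $\ell(f)$. In measuring its running time, we count arithmetic operations, evaluations of the $g_c$, and draws from the $g_c$.

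### 3.3 Theoretical Evaluation

**Theorem 1.** *Let the densities $g_1,\ldots,g_L$ and the categorical tree be arbitrary. The randomized estimator $\hat f$ is computable in time polynomial in $N$ and $L$. For every $f\in\mathcal F(B)$, with $\ell=\ell(f)$,*

$$Risk(f,\hat f)\le C_B\left(\frac{\Delta\,\ell^{1/4}}{\sqrt N}+\frac{\ell+\log(NL)}N\right), \tag{8}$$

*and for every $f\in\mathcal H(A)$,*

$$Risk(f,\hat f)\le C_A\left(\frac{\Delta}{\sqrt N}+\frac{\ell+\log(NL)}N\right). \tag{9}$$

*The constants depend only on $B$ and on $A$, respectively. In particular, the maximal risk is $O(L^{1/4}N^{-1/2}+L/N)$ over $\mathcal F(B)$ and $O(N^{-1/2}+L/N)$ over $\mathcal H(A)$.*

The proof is in the appendix, and we make three comments here. First, (9) replaces both bounds in (3) by $O(N^{-1/2})$. This rate persists for up to $\sqrt N$ classes, and no bound on likelihood ratios is needed.

Second, nothing is assumed about the area or thickness of either region. In particular, the horizon may touch the edges of the image. Thin regions account for most of the work, since they need not contain any square on which their mixture could be learned.

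Finally, (8) improves on the rate $(L/N)^{1/2}$ throughout $\mathcal F(B)$. For $L=\sqrt N$, that rate is $N^{-1/4}$, whereas (8) gives $N^{-3/8}$ and (9) gives $N^{-1/2}$.

## 4 Limits on the Risk

### 4.1 Unrestricted Estimators

The following benchmark uses standard arguments.

**Proposition 1.** *(i) For arbitrary components, exhaustive search gives an estimator with maximal risk at most $C_B(N^{-1/2}+L/N)$ over $\mathcal F(B)$.*

*(ii) If $L\ge2$ and the components have disjoint supports, every estimator has maximal risk at least $c_A\min\{1,N^{-1/2}+L/N\}$ over $\mathcal H(A)$.*

Thus the uniform bound of Theorem 1 for horizons cannot be improved, and the factor $L^{1/4}$ for general regions is not statistically necessary.

### 4.2 Polynomial-Time Estimators

Consider an $m\times d$ binary matrix whose columns are divided into $J$ equal blocks. Under the null hypothesis, the entries are independent fair bits. Under the alternative, $k$ rows and one column from each block are chosen uniformly at random, and the $kJ$ entries where they meet are set to one.

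**Hypothesis K.** *If $m,d\to\infty$ are polynomially related, $k=o(\sqrt m)$ and $J=o(\sqrt d)$, then no randomized polynomial-time test has both error probabilities tending to zero.*

This is the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020). It is unproved. We use it with $m$ much larger than $d$, and we do not claim that it follows from the ordinary planted clique conjecture.

**Theorem 2.** *Fix $0<\alpha<2/3$. For all large $N$ there are $L\asymp N^\alpha$ densities, which can be evaluated and sampled in polynomial time, with the following property. Under Hypothesis K, no randomized polynomial-time estimator $\tilde f$ that returns mixing weights for each pixel satisfies*

$$\sup_{f\in\mathcal F(1)}Risk(f,\tilde f)\le\frac{L^{1/4}}{\sqrt N\,\log^3N} \tag{10}$$

*for all large $N$.*

For $L\ge N^{2/3}$ the term $L/N$ dominates the upper bound, and Proposition 1 applies. So for worst-case components, $L\asymp N^\alpha$ and $0<\alpha\le1$, the optimal rates are as follows.

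| Class | Unrestricted | Polynomial time |
|---|---|---|
| $\mathcal H(A)$ | $N^{-1/2}+L/N$ | $N^{-1/2}+L/N$ |
| $\mathcal F(B)$ | $N^{-1/2}+L/N$ | $L^{1/4}N^{-1/2}+L/N$ |

In the last row $B$ is a sufficiently large constant. The last entry is tight up to a factor $\log^3N$, under Hypothesis K. The other three are tight up to constants, unconditionally.

## 5 Discussion

Risk bounds for dyadic methods usually see a region only through an approximation property such as (4). Under Hypothesis K, that property does not determine what can be computed when the classes are numerous. Horizons and scattered patches have the same approximation rate and the same minimax rate, but different rates in polynomial time.

The estimator is a theoretical construction. Its constants are large, and its running time is a much higher polynomial than that of mixlets. The analysis also assumes two mixtures and correctly specified components, and it concerns densities rather than the recovery of labels. It would be useful to know how the polynomial-time rate depends on the number of distinct mixtures. We also do not know whether the barrier already appears for a strip between two Lipschitz horizons.

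## 6 Appendix

### 6.1 Preliminary Lemmas

Write $p_\theta=\theta q+(1-\theta)p$ and $D(s_1,s_2)=\int(s_1-s_2)^2/(s_1+s_2)$, so that $H^2\le D\le2H^2$. This comparison and the joint convexity of $H^2$ give

$$\tfrac14(\theta-\theta')^2\Delta^2\le H^2(p_\theta,p_{\theta'})\le|\theta-\theta'|\,\Delta^2. \tag{11}$$

We often use the pointwise inequality

$$s_1\le2s_2+2(\sqrt{s_1}-\sqrt{s_2})^2. \tag{12}$$

Next, let $e\ge0$. The set $\{e>p+q\}$ contributes at most $\int e$ to $D(p,q)$. Hence

$$0<s\le c(p+q)+e\quad\Longrightarrow\quad\int\frac{(q-p)^2}s\ge\frac{\Delta^2-\int e}{c+1}. \tag{13}$$

Stopping the RDP in (4) at a grid whose squares have $t$ sites affects at most $m$ of those squares. So for every $m$, some union $\Gamma$ of grid squares has

$$m(\Gamma)\le m,\qquad N|G\triangle\Gamma|\le NB^2/m+16tm. \tag{14}$$

Finally, a dyadic set has a prefix code of at most $7m(\Gamma)/3$ bits, so $\sum_\Gamma e^{-2m(\Gamma)}\le1$.

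**Lemma 1.** *Let $y_1,\ldots,y_m$ be independent, with densities that are mixtures of $\{g_c:c\in S\}$, where $\#S=\ell$. Let $\bar s$ be the average of these densities. Then the fit satisfies $E\,H^2(\bar s,\hat s)\le206\,\ell/m$.*

*Proof.* Let $P$ be the orthogonal projection of $\mathbb R^m$ onto the span of the vectors $(g_c(y_j)/\hat s(y_j))_j$, $c\in S$. Then $\sum_iP_{ii}\le\ell$, and $u_i^2\le P_{ii}\|u\|^2$ for every $u$ in this span.

Replace $y_i$ by an independent copy $y_i'$, and call the resulting fit and projection $\hat s'$ and $P'$. Put

$$u_j=\frac{\hat s'(y_j)}{\hat s(y_j)}-1,\qquad d=-u_i,\qquad d'=1-\frac{\hat s(y_i')}{\hat s'(y_i')}.$$

The vector $u$ lies in the span, and $d,d'\le1$. By linearity, (5) holds with any mixture in place of $g_c$. Applying it to each fit with the other in the numerator, and adding, gives

$$\sum_{j\ne i}\frac{u_j^2}{1+u_j}\le d+d'+\frac2m\le4 .$$

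In particular $1+u_j\le6$ for $j\ne i$. If $d\ge\max(d',1/m)$, then $d^2\le P_{ii}(d^2+24d)$, so $d\le25P_{ii}$. The same argument applies with the two samples exchanged. In all cases, therefore, $d_+\le25(P_{ii}+P'_{ii})+1/m$.

The function $\psi(x)=2x/(1+x)$ satisfies $\psi((1-d)x)\ge\psi(x)-2d_+$. Thus

$$E\,\psi\!\left(\frac{\hat s'(y_i)}{\bar s(y_i)}\right)\ge E\,\psi\!\left(\frac{\hat s(y_i)}{\bar s(y_i)}\right)-100\,EP_{ii}-\frac2m .$$

Average this over $i$. Since $\hat s'$ is independent of $y_i$ and has the law of $\hat s$, the left side becomes $E\int\bar s\,\psi(\hat s/\bar s)=1-\frac12E\,D(\bar s,\hat s)$. By Jensen's inequality and (5), the average of $\psi(\hat s/\bar s)=2/(1+\bar s/\hat s)$ over the data is at least $2/(2+m^{-2})\ge1-1/m$. The result follows. ∎

For a candidate $f'$, write $\mathcal L(f')=\sum_vH^2(f_v^8,f'_v)$.

**Lemma 2.** *For densities $s,s_1,s_2$, with $\zeta=\zeta_{s_1,s_2}$ and $D=D(s_1,s_2)$,*

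$$\Big|\int s\zeta-\frac D2\Big|\le\frac D4+5H^2(s,s_1),\qquad\int s\zeta^2\le2D+2H^2(s,s_1). \tag{15}$$

*Moreover, Step 4 applied to $K$ fixed candidates gives $E\mathcal L(\hat f)\le C(\min\mathcal L+\log K)$, for an absolute constant $C$.*

*Proof.* We have $|\zeta|\le1$, $\int s_1\zeta=D/2$ and $\int s_1\zeta^2\le D$. Write

$$s-s_1=(\sqrt s-\sqrt{s_1})^2+2\sqrt{s_1}(\sqrt s-\sqrt{s_1}).$$

With $H=H(s,s_1)$, this gives $|\int(s-s_1)\zeta|\le H^2+2H\sqrt D\le5H^2+D/4$. The second inequality follows from (12).

Let $f^*$ minimize $\mathcal L$, with value $\mathcal L^*$, and put $D'=\sum_vD(f_v^*,f'_v)$. By (15) and the bound $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$\log E\,e^{-\Psi(f^*,f')/16}\le-D'/128+\mathcal L^*/3 .$$

Hence $\xi=\max_{f'}\{D'/8-\Psi(f^*,f')\}$ has $E\xi\le16\log K+6\mathcal L^*$. The criterion of Step 4 is at most $\xi$ at $f^*$, by antisymmetry of $\Psi$, and at least $D'/8-\xi$ at $f'$. The selected candidate thus has $D'\le16\xi$, and its loss is at most $2\mathcal L^*+2D'$. ∎

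**Lemma 3.** *Let $Y_R$ be independent variables on a dyadic grid, and let $\Gamma_0$ be a union of grid squares. Put $\sigma_R=1$ on $\Gamma_0$ and $\sigma_R=-1$ elsewhere. Suppose that $\log E\,e^{-\sigma_RY_R}\le-\mu+e_R$, with $\mu>0$ and $e_R\ge0$. Then the number $X$ of squares in $\mathrm{Tree}(Y)\triangle\Gamma_0$ satisfies, for all $u>0$,*

$$\Pr\Big(\mu X>2m(\Gamma_0)+\sum_Re_R+u\Big)\le e^{-u}.$$

*Proof.* Put $\xi(\Gamma)=\sum_{R\subset\Gamma\triangle\Gamma_0}(\mu-\sigma_RY_R)-2m(\Gamma)$. Then $E\sum_\Gamma e^{\xi(\Gamma)}\le\exp(\sum_Re_R)$. By optimality, $\xi(\mathrm{Tree}(Y))\ge\mu X-2m(\Gamma_0)$. Now apply Markov's inequality. ∎

Suppose that $p$ and $q$ are mixtures over $S$, and work on the set $\{\bar g>0\}$. Define

$$z=\frac{q-p}s,\qquad\delta=\int(q-p)\phi,\qquad\tilde z=\delta\cdot\phi,\qquad\Lambda=\frac{16\ell}\eta .$$

**Lemma 4.** *When the Monte Carlo estimates of Step 1 are accurate to $\eta$,*

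$$\int\phi\phi^Ts\preceq I,\qquad\|\phi\|^2\le\Lambda,\qquad\int_{\{s>4s_0\}}s\le16\eta,\qquad\int(z-\tilde z)^2s\le6\eta .$$

*Proof.* We have $M_j=\int\mathbf g\mathbf g^T/s_j+\Xi_j$ with $\eta I\preceq\Xi_j\preceq3\eta I$. This proves the first claim.

Let $d_j=\sup|\log(s_{j+1}/s_j)|$. Each of $M_j$ and $M_{j+1}$ is at most $3e^{d_j}$ times the other, so (6) gives $d_{j+1}\le(d_j+\log3)/2$. Also $d_0\le\log(\ell/\eta)$, because $\|\mathbf g\|\le\ell\bar g$. Therefore $d_{j^*}\le1/4+\log3\le\log4$, that is,

$$s/4\le\max\{s_0,\ s\|\phi\|(\eta/\ell)^{1/2}\}\le4s .$$

The upper bound is the second claim. The lower bound forces $\|\phi\|^2\ge\ell/(16\eta)$ on $\{s>4s_0\}$. Since $\int\|\phi\|^2s\le\ell$, the third claim follows.

Finally, write $q-p=\beta\cdot\mathbf g$ with $\|\beta\|^2\le2$, and let $\Xi=\Xi_{j^*}$. Then $z-\tilde z=(M^{-1/2}\Xi\beta)\cdot\phi$, so

$$\int(z-\tilde z)^2s\le\beta^T\Xi M^{-1}\Xi\beta\le\beta^T\Xi\beta\le6\eta .\qquad∎$$

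### 6.2 Proof of Theorem 1: Reduction to a Seed Pair

*Running time.* There are polynomially many candidates. The entries of $\mathbf g\mathbf g^T/(s_j\bar g)$ are at most $\ell^2/\eta$, so polynomially many draws suffice in Step 1, by Hoeffding's inequality.

For the fits, let $s^*$ be an exact maximum likelihood mixture, and let $\hat s$ have log-likelihood within $m^{-4}/8$ of the maximum. The ellipsoid method finds such an $\hat s$ in polynomial time. The numbers $u_j=\hat s(y_j)/s^*(y_j)-1$ have a nonpositive sum, so $\sum_j[u_j-\log(1+u_j)]\le m^{-4}/8$. This gives $u_j\ge-m^{-2}/2$. Since $\sum_jg_c(y_j)/s^*(y_j)\le m$, condition (5) follows.

*Conventions.* Fix $S\in\mathcal S$ of size $\ell=\ell(f)$ that contains the components of $p$ and $q$. Exchanging the regions if necessary, and turning the image over in the horizon case, assume that $a=|G|\le1/2$. Put

$$W=aN\Delta^2,\qquad\rho=\begin{cases}\Delta n\,\ell^{1/4}+\ell&\text{for (8)},\\ \Delta n+\ell&\text{for (9)}.\end{cases}$$

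Constants implied by $\lesssim$ and $O(\cdot)$ depend only on $B$ or $A$.

By (14) with $t=1$ and $m=\lfloor\Delta n\rfloor+1$, some set $\Gamma_0$ of sites has

$$m(\Gamma_0)+N\Delta^2|G\triangle\Gamma_0|\lesssim\Delta n+1. \tag{16}$$

Candidates are constant on sites. For a pixel $i$ in site $v$, compare both $\theta_i$ and $\theta_v^8$ with $1_{\Gamma_0}(v)$. By (11) and (16),

$$\sum_iH^2(f_i,\hat f_i)\le32\,\mathcal L(\hat f)+O(\Delta n+1). \tag{17}$$

Lemma 2 applies conditionally on folds 1–7 and the simulation, with $\log K\lesssim\log(NL)$. So it suffices to show that $E\min\mathcal L\lesssim\rho$.

Let $\Gamma$ be a fixed set of sites. On $\Gamma$, pass from $f_v^8$ to $q$, then to $p_{\theta_\Gamma^7}$, and then to the fit. Do the same with $p$ on the complement. By (11) and Lemma 1,

$$E\,\mathcal L(\hat f_\Gamma)\le3N\Delta^2|\Gamma\triangle G|+O(\ell). \tag{18}$$

In particular $E\mathcal L(\hat f_\emptyset)\lesssim W+\ell$. We may therefore assume that

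$$W\ge C_0\,\rho,$$

where the constant $C_0$ is chosen last and is as large as needed. Then $N\Delta^2$ and $an$ are both large.

Call an event *likely* if its complement has probability $O(\rho/W)$. The candidate $\hat f_\emptyset$ depends only on fold 7. So if a likely event is determined by folds 1–5 and the simulation, its complement contributes only $O(\rho)$ to $E\min\mathcal L$.

*From a seed pair to the boundary.* For a constant $c_0\in(0,1]$, call $(U,U')$ *adequate* if

$$\#U,\ \#U'\ge c_0aN\qquad\text{and}\qquad\theta_U^5-\theta_{U'}^5\ge c_0 .$$

We show in Sections 6.3 and 6.4 that, for a deterministic choice of the parameters, Step 2 is likely to give an adequate pair. Condition on such a pair.

By (11), $\Delta_0=H(p_{\theta_U^5},p_{\theta_{U'}^5})$ lies in $[c_0\Delta/2,\Delta]$. By Lemma 1 and Markov's inequality, it is likely that $\hat s_1$ and $\hat s_2$ are within Hellinger distance $\Delta_0/10$ of these two densities. On that event, $0.64\Delta_0^2\le D(\hat s_1,\hat s_2)\le2.88\Delta^2$.

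By (15), $\zeta=\zeta_{\hat s_1,\hat s_2}$ then has mean at least $\Delta_0^2/10$ under the first density and at most $-\Delta_0^2/10$ under the second. Its mean under $p_\theta$ is affine in $\theta$. So, with $c_1=c_0^2/40$,

$$\int q\zeta\ge c_1\Delta^2,\qquad\int p\zeta\le-c_1\Delta^2 .$$

Also by (15), both $|\int p_\theta\zeta|$ and $\int p_\theta\zeta^2$ are at most $9\Delta^2$ for all $\theta\in[0,1]$.

Choose $\lambda\in(c_1/36,c_1/18]$, and put $d_v=|\theta_v^6-1_{\Gamma_0}(v)|$. The variables of Step 3 satisfy

$$\log E\,e^{-\sigma_vY_v}\le-\lambda c_1\Delta^2/2+10\,d_v\Delta^2,$$

and $\sum_vd_v\le N|G\triangle\Gamma_0|$. Lemma 3 and (16) give $N\Delta^2E|\hat\Gamma\triangle G|\lesssim\Delta n+1$. By (18), this candidate has conditional expected loss $O(\rho)$, as required.

*The reference function.* Choose $\eta\in(\Delta^2/2000,\Delta^2/1000]$. Let $\bar f=p_{\bar\theta}$ be the average density in fold 1, so that $\bar\theta\le16a$. Let $\Omega$ be the event that the Monte Carlo estimates are accurate and $H^2(\bar f,\hat s)\le a\eta$. This event is likely, by Lemma 1. On $\Omega$, (11), (12) and Lemma 4 provide nonnegative functions $e,e_p,e_q$ such that

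$$s\le8(p+q)+e,\qquad\int e\le28\eta, \tag{19}$$

$$p\le2s+e_p,\qquad q\le2s+e_q,\qquad\int e_p\lesssim a\Delta^2,\qquad\int e_q\lesssim\Delta^2. \tag{20}$$

### 6.3 Proof of Theorem 1: A Seed Pair for General Regions

*Choice of the squares.* Let $t$ be the largest power of four not exceeding $a\rho/\Delta^2$. Since $W\ge C_0\rho$ and $\rho\ge\Delta n$, we have $1\le t\le N_0$. Use the grid whose squares have $t$ sites, and take $\Gamma_1$ from (14) with $m=\lceil n/\sqrt t\rceil$. Then

$$tm+N|G\triangle\Gamma_1|\lesssim n\sqrt t\le aN(\rho/W)^{1/2},\qquad m\ge(W/\rho)^{1/2}. \tag{21}$$

Thus $|G\triangle\Gamma_1|/a$ is as small as we please. By averaging, there is a square $T$ in $\Gamma_1$ with coverage at least $0.95$ in every fold. Likewise there is a square $T'$ outside $\Gamma_1$ with coverage at most $0.05$ in every fold. We analyze construction (i) for this choice.

*The covariance of the features.* Work on $\Omega$, and put $\chi=\int z^2s$. By (13) and (19), $\chi\ge\Delta^2/20\ge24\eta$. Since $\|\delta\|^2=\int z\tilde zs$, Lemma 4 gives $\chi/2\le\|\delta\|^2\le\chi$. Let

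$$\Sigma=\int(p+q)\phi\phi^T=2\int\bar f\phi\phi^T+(1-2\bar\theta)\int(q-p)\phi\phi^T .$$

By (12), the Frobenius norm of $\int\bar f\phi\phi^T$ is at most $2\sqrt\ell+2\Lambda H^2(\bar f,\hat s)$. For the other term, use $2z(x)z(y)\le z(x)^2+z(y)^2$ and $\int\kappa(x,y)^2s(y)\,dy\le\Lambda$ to get

$$\Big\|\int(q-p)\phi\phi^T\Big\|_F^2=\iint z(x)z(y)\kappa(x,y)^2s(x)s(y)\,dx\,dy\le\Lambda\chi .$$

Put $\varepsilon=\|\Sigma\|_F/(t\chi)$. Since $t\Delta^2\asymp a\rho$ and $\Lambda\asymp\ell/\Delta^2$, Lemma 1 yields

$$E[\varepsilon1_\Omega]\lesssim\frac{\sqrt\ell+\ell^2/(N\Delta^2)}{a\rho}\lesssim\frac\rho W. \tag{22}$$

*The score.* Condition on fold 1 and the simulation. The vector $\hat\delta_3$ has mean $(\theta_T^3-\theta_{T'}^3)\delta$ and covariance at most $2\Sigma/t$. Hence $\gamma=\int(q-p)\tau=\hat\delta_3\cdot\delta$ has mean at least $0.45\chi$ and variance at most $2\varepsilon\chi^2$. Moreover,

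$$E\int(p+q)\tau^2=E\,\hat\delta_3^T\Sigma\hat\delta_3\le t\chi^2(\varepsilon+2\varepsilon^2).$$

For the analysis, normalize $\tau$ to $(\tau-\int p\tau)/\gamma$. This does not change the labels $Y_R$ when $\gamma>0$. Given fold 3, the average of the normalized score over a square, in fold 2 or 4, has mean equal to the coverage of the square. Its variance is at most $V=\int(p+q)\tau^2/(t\gamma^2)$.

By the inequalities of Chebyshev and Markov, the following all hold except with conditional probability $O(\varepsilon)$:

- $\gamma\ge\chi/4$;
- $V\le1/1000$;
- the normalized threshold lies in $[1/3,2/3]$.

By (22), this event is likely.

*Pruning.* Condition on that event, define $\sigma_R$ from $\Gamma_1$, and put $d_R=|\theta_R^4-1_{\Gamma_1}(R)|$. The labels $Y_R$ are independent. If $d_R\le1/20$, Chebyshev's inequality gives $\Pr(Y_R\ne\sigma_R)\le1/50$, and hence $Ee^{-\sigma_RY_R}\le e^{-1/2}$. For every $R$, therefore,

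$$\log E\,e^{-\sigma_RY_R}\le-\tfrac12+30\,d_R .$$

Also $t\sum_Rd_R\le N|G\triangle\Gamma_1|$. Apply Lemma 3 with $u=m$, noting that $e^{-m}\lesssim\rho/W$ by (21). It is then likely that $|U\triangle G|\lesssim a(\rho/W)^{1/2}$.

For large $C_0$, both $U$ and $U'$ then have area at least $a/2$, while $\theta_U^5\ge3/4$ and $\theta_{U'}^5\le1/4$. The pair is adequate, and (8) follows.

### 6.4 Proof of Theorem 1: A Seed Pair for Horizons

At most $(A+2)\nu$ sites are cut by the boundary, and all folds have the same coverage on every other site.

Suppose first that $h$ takes the value $1/2$. The fractions of the two halves covered by $G$ differ by $2\int\min(h,1-h)$, which is bounded below in terms of $A$. Passing to fold 5 changes this by $O(1/n)$, so pair (ii) is adequate. Otherwise $h<1/2$ everywhere, because $a\le1/2$, and we use construction (iii).

*Choice of the strip.* Let $h_i$ be the number of sites in column $i$ that lie entirely in $G$. Then $|h_i-h_{i'}|\le A|i-i'|+1$. Since $an$ is large, $\sum_ih_i\ge0.9aN_0$.

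Put $F(w)=\sum_i\min(h_i,w)$, and let $w$ be the least power of two with $F(w)\ge aN_0/16$. Then $w\le\nu/2$. Since $F(1)\le\nu$ and $F(2y)\le2F(y)$, we have $F(w)\le aN_0/8$ and $F(4w)\le aN_0/2$. Consequently

$$\sum_{i:\,h_i\ge4w}h_i\ge0.4\,aN_0. \tag{23}$$

Let $t=\nu w$, $\epsilon=F(w)/t$ and $r=p+\epsilon q$. Then $a/16\le\epsilon\le1$ and $t\epsilon\asymp aN$. For large $C_0$ we also have $\Lambda\le t$. In every fold, $\theta_{T'}^k=0$ and $\epsilon\le\theta_T^k\le2\epsilon$, so that

$$r\le p_{\theta_T^k}+p\le2r .$$

Condition on fold 1 and the simulation, within $\Omega$. By (20), $r\le4s+e_r$, where $e_r=e_p+\epsilon e_q$ and $\int e_r\lesssim\epsilon\Delta^2$.

*The second moment of the score.* Put $u(x)=\epsilon|\tilde z(x)|$ and $V(x)=t^{-1}\int\kappa(x,y)^2r(y)\,dy$. For each $x$ and $k=2,3$,

$$u\le|EZ_k|\le2u,\qquad\mathrm{Var}\,Z_k\le2V,\qquad V\le EQ\le2V .$$

By Lemma 4,

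$$\int sV\le\frac1t\int r\|\phi\|^2\le\frac{4\ell+\Lambda\int e_r}t\lesssim\frac\ell t\lesssim\epsilon\Delta^2\,\frac\ell W. \tag{24}$$

The summands of $Z_2$ and of $Q$ are bounded by one in absolute value. If $V\ge u$, Chernoff's inequality gives $\Pr(Q<V/2)\le e^{-V/8}$. If $V<u$, Bernstein's inequality gives $\Pr(|Z_2|<u/2)\le e^{-u/20}$. In both cases $E\omega^2\lesssim1/(1+u^2+V)$. Since $\omega$ and $Z_3$ are independent,

$$E\tau^2\lesssim\min(1,u^2+V).$$

Now $\min(1,u^2)\le2\epsilon\,[\min(|z|,z^2)+(z-\tilde z)^2]$. Where $p+q\le5s$, we have $sz^2\le5(q-p)^2/(p+q)$. Elsewhere, (20) gives $s|z|\le p+q\le5(e_p+e_q)$. Thus $\int s\min(1,u^2)\lesssim\epsilon\Delta^2$. Combining this with (24) and $r\le4s+e_r$, we obtain

$$E\int r\tau^2\lesssim\epsilon\Delta^2. \tag{25}$$

*The signal in the score.* Put $\xi=Z_2-EZ_2$. Then $|Z_2|\le|z|+1+(z-\tilde z)^2+\xi^2$. By (19),

$$s/\omega\le17(p+q)+2e+s(z-\tilde z)^2+s(\xi^2+Q).$$

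By (24), it is likely that $\int s(\xi^2+Q)\le\eta$. The last three terms then integrate to at most $63\eta$, and (13) gives

$$\chi_\omega:=\int\omega z^2s\ge\Delta^2/20\ge24\eta .$$

Condition also on fold 2. We have $\gamma:=\int(q-p)\tau=\hat\delta_3\cdot\delta_\omega$, where $\delta_\omega=\int\omega(q-p)\phi$. By Lemma 4, $\|\delta_\omega\|^2\le\chi_\omega$, and

$$E\gamma=\theta_T^3\int\omega z\tilde zs\ge\epsilon\big(\chi_\omega-\sqrt{6\eta\chi_\omega}\big)\ge\epsilon\chi_\omega/2,$$

$$\mathrm{Var}\,\gamma\le\frac2t\Big(4+\Lambda\int e_r\Big)\chi_\omega\lesssim\frac{(1+\epsilon\ell)\chi_\omega}t .$$

So $\gamma<\epsilon\chi_\omega/4$ has probability $O(1/(\epsilon W)+\ell/W)$. Since $\epsilon\ge a/16$ and

$$\frac1{aW}=\Big(\frac{\Delta n}W\Big)^2\le\frac\rho W, \tag{26}$$

it is likely that $\gamma\ge\epsilon\Delta^2/80$.

*The ranking.* For a cell $R$, let $\hat\theta_R$ be the fold-4 average of $(\tau-\int p\tau)/\gamma$. When $\gamma>0$, the cells are ranked by $\hat\theta_R$. Put $\mathcal E=\sum_R\#R\,(\hat\theta_R-\theta_R^4)^2$.

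There are at most $2\nu/w$ cells. Coverage is nonincreasing with height, so each band has average coverage at most $2\epsilon$. Given folds 1–3, therefore,

$$E\mathcal E\le\gamma^{-2}\sum_R\int(p+\theta_R^4q)\tau^2\le\frac{4\nu}{w\gamma^2}\int r\tau^2 .$$

By (25), the expectation of $\mathcal E\,1\{\gamma\ge\epsilon\Delta^2/80\}$ is $O(\nu/(w\epsilon\Delta^2))=O(1/(a\Delta^2))$. Put $c_2=1/(1+A)$, and call a cell *inaccurate* if $|\hat\theta_R-\theta_R^4|>c_2/4$. By Markov's inequality and (26), it is likely that the inaccurate cells contain at most $aN_0/160$ sites.

Call a cell of side $y$ *deep* if it meets a column $i$ with $h_i\ge4y$. Every column $i'$ within distance $y/A$ of $i$ has $h_{i'}\ge2y$. Hence a deep cell has coverage at least $c_2$.

For a column with $h_i\ge4w$, take the largest $y\in\{w,2w,\ldots\}$ with $4y\le h_i$. That column contributes $y>h_i/8$ sites to a deep cell. By (23), the deep cells contain at least $aN_0/20$ sites.

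It follows that the cells with $\hat\theta_R\ge3c_2/4$ contain at least $aN_0/40$ sites. Choose $k_0\in(aN_0/80,aN_0/40]$. Then $U$ consists only of such cells. At least half of its sites lie in accurate cells, and these have coverage at least $c_2/2$. Therefore

$$\theta_U^5\ge c_2/4-(A+2)\nu/k_0\ge c_2/8 .$$

Since $\theta_{U'}^5=0$, the pair is adequate. This proves (9) and completes the proof of Theorem 1. ∎

### 6.5 Proof of Proposition 1

For (i), use all $L$ components, and apply Step 4 to the candidates $\hat f_\Gamma$ for all sets $\Gamma$ of sites with $m(\Gamma)\le2n$. There are at most $e^{4n}$ such sets, and $\Gamma_0$ is one of them. The bound follows from Lemma 2 and (16)–(18).

For (ii), we use Assouad's lemma (Tsybakov 2009, Chapter 2) in the following form. Suppose that the laws are indexed by $K$ bits, and that the loss is a sum of $K$ squared pseudo-distances, one per bit. Suppose also that flipping a bit produces a squared pseudo-distance of at least $b$ in its own term, and a squared Hellinger distance of at most $1/2$ between the joint laws. Then the minimax expected loss is at least an absolute constant times $Kb$.

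First take $p=g_1$ and $q=g_2$. Starting from $h\equiv1/2$, either add or omit, in each pixel column, a tent of base $1/n$ and slope $\min(A,1)$. Each tent changes the coverage of one pixel by $\min(A,1)/4$. By (11), the lemma applies with $K=n$ and gives a risk of at least $c_An/N$.

Next take $h\equiv0$, and form $K=\lfloor L/2\rfloor$ pairs of components. In $p$, give each pair the weights $(1\pm\mu)/(2K)$ in either order, where $\mu^2=\min\{1,K/(4N)\}$. One flip changes the law of each pixel by a squared Hellinger distance between $\mu^2/K$ and $2\mu^2/K$. The loss splits over the supports of the pairs, so the risk is at least $c\mu^2$. ∎

### 6.6 Proof of Theorem 2

Choose powers of four $d\asymp N^\alpha$ and $J\asymp\sqrt d/\log N$. Put

$$m=N/J,\qquad k=\lfloor\sqrt m/\log N\rfloor,\qquad r=\log_2N,\qquad b=1-2^{-1/r}\asymp1/\log N .$$

These parameters satisfy the conditions of Hypothesis K. We turn any estimator that satisfies (10) into a consistent test, with polynomial overhead.

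*The components.* A measurement is a pair $(j,y)$, where $j$ is one of the $J$ blocks and $y$ has one bit for each column of that block. Under $g_0$, the block is uniform, and the bits are independent and equal to zero with probability $b$. For a column $c$, under $g_c$ the block is the one containing $c$, the bit $y_c$ equals one, and the other bits are as before. There are $L=d+1$ components, each easy to evaluate and to sample.

*The image.* Replace each entry of the matrix by $r$ bits. A one becomes $r$ ones. A zero becomes $r$ independent bits, each equal to zero with probability $b$, conditioned on not all being one. Since $(1-b)^r=1/2$, a fair bit becomes $r$ independent bits of this kind. We thus have $r$ copies of each block of each row.

Assign the $m$ rows to the $m$ dyadic squares of $J$ pixels. Each pixel draws a block $j$ uniformly, and reports $j$ together with an unused copy of that block of its row. The copies run out with probability at most $mJ/r!\to0$.

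Consider the alternative, and condition on the planted rows and on the planted columns $c_1,\ldots,c_J$. Up to $o(1)$ in total variation, the image then follows (1) with

$$p=g_0,\qquad q=\frac1J\sum_{j=1}^Jg_{c_j},$$

and with $G$ the union of the $k$ planted squares.

We have $m(G)\le1+3k\log_4m$ and $|G|=k/m$, so $|G|\,m(G)\le1$ for large $N$. Hence (4) holds with $B=1$: use $G$ itself when at least $m(G)$ cells are allowed, and the empty set otherwise.

*The test.* For a column $c$ in block $j$, let $E_c$ be the event that a measurement has block $j$ and $y_c=0$. Then $q(E_c)=0$ if $c$ is planted, and $q(E_c)=b/J$ otherwise.

Run the estimator. For each pixel $i$, choose in each block a column that minimizes $\tilde f_i(E_c)$, which is an explicit linear function of the returned weights. Reject the null hypothesis if, for some pixel, at least $k$ rows of the original matrix have ones in at least $90\%$ of the $J$ chosen columns.

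Under the null hypothesis, rejection requires a $k\times J$ submatrix of density at least $0.9$. By Hoeffding's inequality, this has probability at most $m^kd^Je^{-0.32kJ}\to0$.

Under the alternative, let $H_j^2$ be the contribution of block $j$ to $H^2(q,\tilde f_i)$. Every column $c$ of that block satisfies

$$\big|\tilde f_i(E_c)^{1/2}-q(E_c)^{1/2}\big|\le H_j .$$

A wrong choice in block $j$ therefore forces $H_j^2\ge b/(4J)$. So if $H^2(q,\tilde f_i)\le b/40$ for even one pixel, at least $90\%$ of the columns chosen for that pixel are planted, and the test rejects.

If no pixel of $G$ has this property, the total loss is at least

$$kJb/40\asymp L^{1/4}\sqrt N/\log^{5/2}N .$$

By (10) and Markov's inequality, this has probability $O(\log^{-1/2}N)$. Both error probabilities thus tend to zero, which contradicts Hypothesis K. ∎
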